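# Carré-du-Champ Factors of Rank O(d) with Near-Optimal Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobian-free optimization on an implicit manifold replaces the tangent projector by a carré-du-champ (CDC) field $G=M^\top M$ with an $r\times D$ factor $M$. A cheap update needs small $r$, and uniform accuracy from samples needs a regular $M$. We prove that these requirements are compatible. For $0<\alpha\le1$, the tangent projector of every compact boundaryless $C^2$ manifold of dimension $d$ and reach $\tau$ has an exact factor with $O(d/\alpha^4)$ rows that is $(1+\alpha)/\tau$-Lipschitz along the manifold in operator norm. The implied constant does not depend on ambient dimension, volume or topology. In the worst case, neither the linear dependence on $d$ nor the constant $1/\tau$ can be improved.

The proof rests on a local Johnson–Lindenstrauss lemma. On any finite graph of maximum degree $\Delta\ge2$, inner products of unit vectors along edges can be preserved to additive error $\alpha$ in dimension $O(\alpha^{-2}\log\Delta)$, whatever the number of vertices. Every second-order critical point of an explicit penalty gives such a reduction. The results concern representation and do not analyze neural-network training.

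## 1 Introduction

Optimization over a manifold known only through samples needs a substitute for the tangent projector $P_x$. The CDC-RGD method [1] learns $G(x)=M(x)^\top M(x)$ with $M(x)\in\mathbb R^{r\times D}$, together with a denoiser $R$. Up to a scalar normalization of $G$, it iterates

$$x_{k+1}=R\big(x_k-\eta\,G(x_k)\nabla f(x_k)\big).\tag{1}$$

Its computational case rests on the $O(Dr)$ cost of applying $G$. Its convergence theorem assumes a small uniform error $\delta_G=\sup_x\|G(x)-P_{\pi(x)}\|$, where $\pi$ is the closest-point map. In [1], the rank is chosen experimentally and the approximation error of the factorization is not analyzed. We ask how thin an exact factor can be, and how much regularity thinness costs.

The trivial factor $M=P$ is $1/\tau$-Lipschitz along the manifold but has $D$ rows. Whitney's immersion theorem gives a continuous factor with $2d-1$ rows for $d\ge2$, without a modulus of continuity. Bounds for a fixed random sketch depend on the volume, which $d$ and $\tau$ do not control. Gluing local frames avoids the volume, but gives Lipschitz bounds that grow with $d$.

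We show that rank of order $d$ and the Lipschitz bound of the trivial factor can be had together. The contributions are:

1. a slowly varying sketch that is accurate at every vertex of an arbitrarily large graph (Theorem 2);
2. a local Johnson–Lindenstrauss lemma with no growth or doubling assumption (Theorem 3);
3. the factorization theorem for compact $C^2$ manifolds (Theorem 4);
4. a uniform bound on $\delta_G$ for a rank-$O(d)$ factor fitted to tangent estimates (Corollary 7).

## 2 Problem and factor geometry

Throughout, $\mathcal M\subset\mathbb R^D$ is a compact $C^2$ submanifold without boundary, of dimension $d\ge1$ and reach at least $\tau$. Its geodesic distance is $d_{\mathcal M}$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Lipschitz constants of factors refer to the operator norm. Constants in $O(\cdot)$ are absolute unless stated otherwise.

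An *exact factor of rank $r$* is a map $M:\mathcal M\to\mathbb R^{r\times D}$ with $M(x)^\top M(x)=P_x$.

We use the following standard facts [4, 5], stated for $\tau=1$. The map $\pi$ is $C^1$ on the open unit tube, and is $(1-s)^{-1}$-Lipschitz on the closed tube of radius $s<1$. For $x,y\in\mathcal M$ and $v\in T_x\mathcal M$,

$$|(I-P_x)(y-x)|\le\tfrac12|y-x|^2,\qquad \|\partial_vP\|\le|v|.\tag{2}$$

Moreover, $d_{\mathcal M}(x,y)\le2|x-y|$ when $|x-y|\le1/2$. Consequently

$$\|P_x-P_y\|\le2|x-y|\qquad\text{for all }x,y\in\mathcal M.\tag{3}$$

Three elementary obstructions set the target. The first is classical [6, §4].

**Proposition 1 (Obstructions).**

(a) Let $\mathcal M$ be diffeomorphic to $\mathbb{RP}^d$, with $d\ge2$ a power of two. Every continuous $M:\mathcal M\to\mathbb R^{r\times D}$ with $r\le2d-2$ has $\delta_G\ge1$. For some linear objective, (1) with $R=\pi$ then has a fixed point at which the Riemannian gradient has norm one.

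(b) On a round sphere of radius $\tau$, every exact factor has Lipschitz constant at least $1/\tau$ with respect to $d_{\mathcal M}$.

(c) For every $D\ge3$ there is a closed curve of reach at least $\tau$ in $\mathbb R^D$ such that no matrix $S$ with fewer than $D$ rows satisfies $1/2\le|Sv|\le2$ on all its unit tangent vectors.

*Proof.* (a) Suppose $M(x)$ is injective on every tangent space. Then $T\mathcal M$ has a complement of rank $r-d$ in a trivial bundle. The total Stiefel–Whitney class of the complement is $(1+a)^{-d-1}=1+a+\dots+a^{d-1}$, so $r-d\ge d-1$, a contradiction. Thus $M(x)v=0$ for some $x$ and some unit $v\in T_x\mathcal M$. Take $f=\langle v,\cdot\rangle$.

(b) We have $\|M(x)-M(y)\|\ge\|M(x)(I-P_y)\|=\|P_x(I-P_y)\|=\sin(d_{\mathcal M}(x,y)/\tau)$. Let $y\to x$.

(c) Take a smooth embedded closed curve whose unit tangents contain a $1/10$-net of the sphere, and dilate it until its reach is at least $\tau$. The upper bound on the net gives $\|S\|\le20/9$. A unit vector in $\ker S$ lies within $1/10$ of a unit tangent $v$, so $|Sv|\le2/9$. ∎

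By (c), a sketch of $P_x$ must be allowed to depend on $x$. To preserve the Lipschitz constant, it must depend on $x$ slowly.

## 3 Method

### 3.1 Slowly varying sketches

Fix a finite graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Each vertex $p$ carries a probability measure $\nu_p$ on the unit sphere of $\mathbb R^m$, describing the vectors to be preserved there. Fix $r\ge1$ and $0<\lambda\le1/4$.

We attach a matrix $S_p\in\mathbb R^{r\times m}$ to each vertex and an auxiliary matrix $Z_e\in\mathbb R^{r\times m}$ to each edge. Define

$$a_p=\int\cosh\big(\lambda(|S_ph|^2-r)\big)\,d\nu_p(h),\qquad b_p=\frac1{\deg p}\sum_{e\ni p}\exp\big(|S_p-Z_e|^2/4\big),$$

with $b_p=1$ at isolated vertices. With $K=4\lambda^2r+2$, consider the $C^2$ penalty

$$\Psi=\sum_p\big(a_p-\exp K\big)_+^3+\sum_p\big(b_p-\exp2\big)_+^3.\tag{4}$$

The edge variables ensure that each matrix appears in at most two of the quantities $a_p,b_p$, whatever the degree. We can therefore move all matrices by the same Gaussian increment, remove at most two directions from each, and leave every $a_p$ and $b_p$ unchanged to first order. This replaces a union bound over the vertices.

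**Theorem 2 (Slowly varying sketch).** The penalty $\Psi$ attains its minimum, and $\Psi=0$ at every point where $\nabla\Psi=0$ and $\nabla^2\Psi\succeq0$. At every such point, for all vertices $p$ and edges $pq$,

$$\int\cosh\big(\lambda(|S_ph|^2-r)\big)\,d\nu_p(h)\le e^{4\lambda^2r+2},\qquad |S_p-S_q|\le4\sqrt{2+\log\Delta}.\tag{5}$$

*Proof.* **Existence.** The penalty splits over connected components, so assume the graph is connected. Let $W$ be the span of the supports of the $\nu_p$. Multiplying all variables on the right by the projector onto $W$ preserves each $a_p$ and does not increase any $b_p$. We may therefore minimize over matrices that vanish on $W^\perp$.

On a sublevel set of $\Psi$, the $b_p$ bound all differences between variables, and the $a_p$ bound $\int|S_ph|^2d\nu_p$. Since $\sum_p\int hh^\top d\nu_p$ is positive definite on $W$, this sublevel set is bounded. Hence a global minimizer exists.

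**The variation.** Fix a point with $\nabla\Psi=0$ and $\nabla^2\Psi\succeq0$. In the Euclidean space $\mathbb R^{r\times m}$, define the orthogonal projectors

- $\Pi_p$ onto the span of $\nabla_{S_p}a_p$ and $\nabla_{S_p}b_p$;
- $\Pi_e$ onto the span of $Z_e-S_p$ and $Z_e-S_q$, for $e=pq$.

Each has rank at most two. Draw one standard Gaussian matrix $g$, shared by all variables, and set

$$S_p(t)=(1-t^2/2)S_p+t(I-\Pi_p)g,\qquad Z_e(t)=(1-t^2/2)Z_e+t(I-\Pi_e)g.$$

Dots denote derivatives at $t=0$. Since $\nabla_{Z_e}b_p$ is a multiple of $Z_e-S_p$,

$$\dot a_p=\dot b_p=0\qquad\text{for every }p\text{ and every }g.\tag{6}$$

**Second derivative of $a_p$.** Fix a unit vector $h$ and put $u=\lambda(|S_ph|^2-r)$. The map $S\mapsto Shh^\top$ is an orthogonal projector of rank $r$. Hence $\mathbb E|\dot S_ph|^2=r-\vartheta$ for some $\vartheta\in[0,2]$. Using $\ddot S_p=-S_p$, we get

$$\mathbb E\ddot u=-2u-2\lambda\vartheta,\qquad \math## 
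E\dot u^2\le4\lambda^2|S_ph|^2\le|u|+4\lambda^2r.$$

Now $2\lambda\vartheta\le1$ and $u\sinh u=|u|(\cosh u-e^{-|u|})\ge|u|\cosh u-1/2$. Therefore

$$\begin{aligned}\mathbb E\,\tfrac{d^2}{dt^2}\cosh u&\le-2u\sinh u+|\sinh u|+(|u|+4\lambda^2r)\cosh u\\&\le(K-|u|)\cosh u\le(K-\log\cosh u)\cosh u.\end{aligned}$$

The function $s\mapsto s(K-\log s)$ is concave. Integrating in $h$ and applying Jensen's inequality gives

$$\mathbb E\ddot a_p\le a_p(K-\log a_p).\tag{7}$$

**Second derivative of $b_p$.** For $e\ni p$, put $w=S_p-Z_e$ and $s=|w|^2$. The shared increment cancels:

$$\dot w=(\Pi_e-\Pi_p)g,\qquad\ddot w=-w.$$

The operator $\Pi_e-\Pi_p$ has norm at most one and squared Hilbert–Schmidt norm at most four. Thus $\mathbb E\dot s^2\le4s$ and $\mathbb E\ddot s\le8-2s$. It follows that

$$\mathbb E\,\tfrac{d^2}{dt^2}e^{s/4}\le(2-s/4)e^{s/4}.$$

Averaging over $e\ni p$ and applying Jensen's inequality again gives

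$$\mathbb E\ddot b_p\le b_p(2-\log b_p).\tag{8}$$

**Conclusion.** By (6),

$$\mathbb E\ddot\Psi=3\sum_p(a_p-\exp K)_+^2\,\mathbb E\ddot a_p+3\sum_p(b_p-\exp2)_+^2\,\mathbb E\ddot b_p.$$

If $\Psi>0$, this is strictly negative by (7) and (8). But $\ddot\Psi\ge0$ along every smooth curve through our point. Hence $\Psi=0$.

This is the first bound in (5). It also gives $|S_p-Z_e|^2\le4(2+\log\Delta)$ for $e\ni p$, and the triangle inequality gives the second bound. ∎

### 3.2 Factors on a neighborhood graph

The first consequence needs no manifold. It applies, for instance, to square roots of normalized low-rank CDC estimates at the points of a noisy or branched sample.

**Theorem 3 (Local Johnson–Lindenstrauss lemma).** There is an absolute constant $C_1$ with the following property. Let the vertices of a finite graph of maximum degree at most $\Delta$ carry matrices $F_p\in\mathbb R^{m\times D}$, with $\|F_p\|\le1$ and rank at most $d$. If $0<\alpha\le1$ and $r\ge C_1\alpha^{-2}(d+\log\Delta)$, there are $M_p\in\mathbb R^{r\times D}$ such that $M_p^\top M_p=F_p^\top F_p$ at every vertex and

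$$\|M_p^\top M_q-F_p^\top F_q\|\le\alpha,\qquad\|M_p-M_q\|\le\|F_p-F_q\|+\alpha$$

on every edge.

*Proof.* For $q$ equal or adjacent to $p$, let $W_{pq}=\operatorname{ran}F_p+\operatorname{ran}F_q$. Take $\nu_p$ uniform on the union of $1/4$-nets of the unit spheres of these spaces, or arbitrary if they are all zero. The union can be chosen with at most $(\Delta+1)9^{2d}$ elements.

Apply Theorem 2 with $\lambda=\sqrt{(d+\log\Delta)/r}$, and put $\Sigma_p=S_p/\sqrt r$. By (5), $|\Sigma_ph|^2=1+O(\lambda)$ at every net point. The norm of a quadratic form is at most twice its maximum absolute value on a $1/4$-net. So $\Sigma_p$ preserves inner products of unit vectors of $W_{pq}$ up to $O(\lambda)$. Also $\|\Sigma_p-\Sigma_q\|=O(\lambda)$ on edges.

Let $J_p$ be the isometry in the polar decomposition of $\Sigma_p$ restricted to $\operatorname{ran}F_p$, and set $M_p=J_pF_p$. The vertex identity is immediate. On an edge,

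$$M_p=\Sigma_pF_p+O(\lambda),\qquad M_q=\Sigma_pF_q+O(\lambda)$$

in operator norm. Both inequalities follow for $C_1$ large enough. ∎

With $d=D=1$, this is the statement about unit vectors in the abstract. For $\alpha$ between $\Delta^{-0.49}$ and a small constant, the dimension $\alpha^{-2}\log\Delta$ is optimal up to a constant already on the complete graph [7].

## 4 Factorization analysis

**Theorem 4 (Low-rank Lipschitz factorization).** There is an absolute constant $C_0$ with the following property. Let $\mathcal M\subset\mathbb R^D$ be a compact boundaryless $C^2$ submanifold of dimension $d$ and reach at least $\tau$. If $0<\alpha\le1$ and $r\ge C_0d/\alpha^4$, there is a map $M:\mathcal M\to\mathbb R^{r\times D}$ such that

$$M(x)^\top M(x)=P_x,\qquad\|M(x)-M(y)\|\le\frac{1+\alpha}{\tau}\,d_{\mathcal M}(x,y)\qquad(x,y\in\mathcal M).\tag{9}$$

Two difficulties separate this from Theorem 3. The sketches must be interpolated between net points without a loss depending on $d$. Also, $\partial P$ has no prescribed modulus of continuity, so its values near one point may fill too many directions for a thin sketch. We handle the latter by averaging $P$ before sketching it. The two lemmas needed are proved in Appendix A.

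For $\tau=1$ and $0<\rho\le10^{-3}$, let $\mu_x$ be the law of $\pi(x+z)$, with $z$ uniform in the radius-$\rho$ ball of $T_x\mathcal M$. For $p\in\mathcal M$, let $m_p$ be normalized volume on $\mathcal M\cap B(p,3\rho)$.

**Lemma 5 (Local geometry).**

(a) A $\rho$-separated subset of $\mathcal M$ has at most $601^d$ points in $B(p,150\rho)$.

(b) If $|x-p|\le\rho$, then $\mu_x\le12^dm_p$.

(c) For every unit-speed $C^1$ curve $x(t)$ in $\mathcal M$, there is a random $C^1$ curve $y(t)$ with $y(t)\sim\mu_{x(t)}$, $|y(t)-x(t)|\le2\rho$ and $|\dot y(t)|\le1+3\rho$.

**Lemma 6 (Local extension).** Let $\mathcal N$ be a maximal $\rho$-separated subset of $\mathcal M$. Let $\Sigma_p$, for $p\in\mathcal N$, be points of a Euclidean space with $|\Sigma_p-\Sigma_q|\le\omega$ whenever $|p-q|\le150\rho$, where $\omega>0$. They extend to a map $\Sigma$ on $\mathcal M$ satisfying

$$|\Sigma(x)-\Sigma(x')|\le4\omega|x-x'|/\rho\qquad\text{whenever }|x-x'|\le\rho.$$

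*Proof of Theorem 4.* Rescale so that $\tau=1$. Let $\rho$ be below a sufficiently small absolute constant, and let $r\ge d/\rho^4$. We construct an exact factor with Lipschitz constant $1+O(\rho)$. Taking $\rho$ to be a small multiple of $\alpha$ then proves the theorem. Matrix remainders below are in operator norm.

**Step 1: the sketch field.** Choose $\mathcal N$ as in Lemma 6, and join its points at distance at most $150\rho$. The maximum degree is at most $601^d$. Choose Borel orthonormal tangent frames $U_y\in\mathbb R^{D\times d}$. For $p\in\mathcal N$, $y\in\mathcal M$ and $\theta=(u,a,b,c)\in\mathbb R^{4d}$, define

$$H_{p,y}(\theta)=(\partial_{U_yu}P)\,U_ya+U_yb+U_pc.$$

When $|\theta|\le2$, we have $|H_{p,y}(\theta)|\le|u||a|+|b|+|c|\le5$.

Let $\Theta$ be a $1/16$-net of the ball $\{|\theta|\le2\}$ with at most $65^{4d}$ points. Let $\nu_p$ be the law of the normalized vector $H_{p,y}(\theta)$, with $y\sim m_p$ and $\theta$ independent and uniform on $\Theta$. Use a fixed unit vector when $H_{p,y}(\theta)=0$.

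Apply Theorem 2 with $\lambda=\sqrt{d/r}\le\rho^2$, and put $\Sigma_p=S_p/\sqrt r$. Adjacent sketches differ by at most $12\rho^2$. Lemma 6 gives a field $\Sigma$ with

$$\|\Sigma(x)-\Sigma(x')\|\le48\rho\,|x-x'|\qquad(|x-x'|\le\rho).\tag{10}$$

**Step 2: average distortion.** Define

$$\xi_p(y)=\sup_{|\theta|\le2}\Big||\Sigma_pH_{p,y}(\theta)|^2-|H_{p,y}(\theta)|^2\Big|.$$

The expression inside the absolute value is a polynomial of degree at most four in $\theta$. Kellogg's inequality [8] states that a polynomial of degree $k$ bounded by one on a Euclidean unit ball has gradient norm at most $k^2$ there. Hence the supremum is at most twice the maximum over $\Theta$. Together with $|H_{p,y}|\le5$ and (5), this gives

$$\int e^{\lambda r\xi_p/50}\,dm_p\le2\cdot65^{4d}e^{4d+2}.$$

By Lemma 5(b) and Jensen's inequality, whenever $|x-p|\le\rho$,

$$\int\xi_p\,d\mu_x\le\frac{50}{\lambda r}\log\big(2\cdot12^d65^{4d}e^{4d+2}\big)=O(\rho^2).\tag{11}$$

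**Step 3: an approximate factor.** Set

$$\bar P_x=\int P_y\,d\mu_x(y),\qquad A(x)=\Sigma(x)\bar P_xP_x.$$

Fix $x$, choose $p\in\mathcal N$ within distance $\rho$, and put $B=\Sigma_pP_p$. Taking $u=a=b=0$ in the definition of $\xi_p$ and using (11) gives $B^\top B=P_p+O(\rho^2)$.

For a unit vector $w$, we can write $(P_y-P_p)w=H_{p,y}(0,0,b,c)$ with $|b|,|c|\le1$. By (3), for $y$ in the support of $\mu_x$,

$$|\Sigma_p(P_y-P_p)w|\le6\rho+\sqrt{\xi_p(y)}.$$

Averaging gives $\Sigma_p\bar P_x=B+O(\rho)$. With (3) and (10), we obtain

$$A(x)=B+O(\rho),\qquad A(x)^\top A(x)=P_x+O(\rho).\tag{12}$$

**Step 4: its derivative.** Let $x(t)$ be a unit-speed $C^1$ curve, with $y(t)$ as in Lemma 5(c). Dots now denote derivatives along these curves. The function $\bar P_{x(t)}$ has derivative $\mathbb E\dot P_y$, and $\Sigma(x(t))$ is Lipschitz. Hence $A(x(t))$ is Lipschitz.

Fix a time at which $\Sigma(x(t))$ is differentiable, and choose $p$ and $B$ as in Step 3. For a unit vector $w$, (10) gives

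$$\dot Aw=\mathbb E\,\Sigma_ph+O(\rho),\qquad h=\dot P_yP_xw+P_y\dot P_xw.\tag{13}$$

Differentiating $P^2=P$ gives $(I-P)\dot P=\dot PP$ and $P\dot P=\dot P(I-P)$. Since $\|P_x-P_y\|\le4\rho$,

$$(I-P_y)h=\dot P_yP_yP_xw,\qquad P_yh=P_x\dot P_xw+O(\rho).\tag{14}$$

These orthogonal components have norms at most $(1+3\rho)|P_xw|$ and $|(I-P_x)w|+O(\rho)$, respectively. Thus $|h|\le1+O(\rho)$.

By (14), $h=H_{p,y}(u,a,b,0)$ with $u=U_y^\top\dot y$, $a=U_y^\top P_xw$ and $b=U_y^\top h$. These satisfy $|u|^2+|a|^2+|b|^2\le2+O(\rho)$. For any unit $w'$, the vectors $h$ and $h\pm P_pw'$ therefore have the form $H_{p,y}(\theta)$ with $|\theta|\le2$. The definition of $\xi_p$ and polarization give

$$|\Sigma_ph|\le|h|+\sqrt{\xi_p(y)},\qquad\big|\langle\Sigma_ph,Bw'\rangle-\langle h,P_pw'\rangle\big|\le\xi_p(y)/2.$$

Also $P_ph=P_x\dot P_xw+O(\rho)$, by (3) and (14). Averaging and using (11)–(13), we conclude that

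$$\|\dot A\|\le1+O(\rho),\qquad A^\top\dot A=P_x\dot P_x+O(\rho).\tag{15}$$

**Step 5: exact normalization.** Define

$$N=I-P+A^\top A,\qquad M=AN^{-1/2}.$$

By (12), $N=I+O(\rho)$. Since $A=AP$, the matrix $N$ commutes with $P$, and $A^\top A=PN$. Hence $M^\top M=P$. By (15),

$$\dot N=-\dot P+P\dot P+\dot PP+O(\rho)=O(\rho).$$

The binomial series now shows that $N^{-1/2}=I+O(\rho)$ and that its derivative is $O(\rho)$. Thus $\|\dot M\|\le1+O(\rho)$ at almost every time. Integrating along curves proves (9). ∎

## 5 Consequences and limitations

The error decomposition in [1] contains an approximation term for the factor model. With the exact projector as target, that term vanishes for the following class. Fix $r\ge C_0d$, and let $\mathcal F$ consist of all $12/\tau$-Lipschitz maps $\mathbb R^D\to\mathbb R^{r\times D}$ with operator norm at most one.

**Corollary 7 (Uniform co-metric error).** Let $\mathcal M$ be as in Theorem 4.

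(a) Some $M\in\mathcal F$ satisfies $M(z)^\top M(z)=P_{\pi(z)}$ whenever $\operatorname{dist}(z,\mathcal M)\le\tau/4$.

(b) Suppose that $X_1,\dots,X_n\in\mathcal M$, that every point of $\mathcal M$ is within $h$ of a sample, and that $\|\widehat P_i-P_{X_i}\|\le\gamma$ for all $i$. Let $\widehat M$ minimize $\max_i\|M(X_i)^\top M(X_i)-\widehat P_i\|$ over $\mathcal F$. Whenever $\operatorname{dist}(z,\mathcal M)\le\delta_R<\tau$,

$$\|\widehat M(z)^\top\widehat M(z)-P_{\pi(z)}\|\le2\gamma+\frac{26h+24\delta_R}{\tau}.\tag{16}$$

*Proof.* Take $\tau=1$. The factor in Theorem 4 with $\alpha=1$ is $4$-Lipschitz in Euclidean distance: use $d_{\mathcal M}\le2|x-y|$ for $|x-y|\le1/2$, and $\|M\|=1$ otherwise. Extend it by $\chi(z)M(\pi(z))$, where

$$\chi(z)=\min\{1,(2-4\operatorname{dist}(z,\mathcal M))_+\},$$

and by zero where $\chi=0$. The function $\chi$ is $4$-Lipschitz and $\pi$ is $2$-Lipschitz on its support. The extension is therefore $12$-Lipschitz, which proves (a).

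In (b), a minimizer exists by Arzelà–Ascoli, and by (a) its residual is at most $\gamma$. So $\widehat M^\top\widehat M$ is within $2\gamma$ of $P$ at every sample. This product is $24$-Lipschitz. Compare with a sample within $h$ of $\pi(z)$ and use (3). ∎

Thus (16) supplies the uniform bound $\delta_G$ assumed in [1], for a field of norm at most one that can be applied in $O(Dd)$ operations once evaluated. For independent noiseless samples with density bounded above and below, local PCA gives $h$ and $\gamma$ of order $(\log n/n)^{1/d}$ with high probability [9]. The constants in that rate depend on the manifold class and the density bounds. It is the rank and the Lipschitz constant, not the sample size, that are free of the volume.

**Constants.** The constant $C_0$ is large and has not been optimized. We do not know whether rank close to $2d$ permits an absolute Lipschitz constant, nor whether $\alpha^{-4}$ is necessary. When $d$ is comparable to $D$, as for the orthogonal-group benchmark in [1], the theorem gives no saving.

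**Training.** Corollary 7 fits a Lipschitz class in maximum error. It does not bound network size or analyze the conditional matching loss. The absence of spurious local minima is proved only for (4).

**Integrability.** The factor in Theorem 4 need not be the Jacobian of an encoder.

## 6 Related work

Kharitenko et al. [2] obtain tangent projectors by differentiating a denoiser. Metric matching [3] regresses the CDC directly, and [1] uses a factorized field for optimization. The existence of continuous factors is classical vector-bundle topology [6, 10]. Our contribution is the quantitative statement (9).

Fixed random projections of manifolds [11, 12] use a target dimension containing a logarithmic volume term. Proposition 1(c) shows that no bound in terms of $d$ and $\tau$ alone is possible for them. Tao [13] and Ryoo [14] construct Lipschitz frame fields with the Lovász local lemma, with constants depending on the local geometry of the base space.

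The closest predecessor of Theorem 3 known to us is the local dimension reduction of Bartal, Recht and Schulman [15]. Their multiplicative guarantee applies to a core of each nearest-neighbor ball, or to the whole ball under a growth assumption. Schechtman and Shraibman [16] show that near-isometric preservation of neighbor distances can require dimension growing with the number of points. Theorem 3 has additive error on unit vectors, and holds on every graph.

The proof of Theorem 2 combines two established ideas. One is to test second-order optimality of a low-rank factorization in a shared random direction, as in Mei, Misiakiewicz, Montanari and Oliveira [17], whose guarantee concerns an aggregate objective. The other is to move orthogonally to constraints, as in discrepancy theory [18]. The edge variables and exponential averages in (4) are what give a guarantee on every edge at logarithmic cost in the degree. Step 2 of Theorem 4 is the standard PAC-Bayesian change of measure.

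## 7 Conclusion

The tangent projector of a compact $C^2$ manifold has an exact factor of rank proportional to its intrinsic dimension, with essentially the best Lipschitz bound that its reach guarantees. The low-rank parametrization in CDC-RGD therefore needs no bound on volume, topology or ambient dimension. The remaining questions are whether the same regularity is available near the topological rank $2d-1$, and whether training with a matching loss finds such a factor.

## A Proof details for the factorization theorem

**Proof of Lemma 5.** Let $y,z\in\mathcal M\cap B(p,s)$ with $s\le1/6$. By (2) and (3),

$$|(I-P_p)(y-z)|\le\tfrac12|y-z|^2+2s|y-z|\le\tfrac12|y-z|.$$

Thus $P_p$ shrinks distances on this set by a factor of at most two. Packing in $T_p\mathcal M$ gives (a). Writing $v_d$ for the volume of the unit ball of $\mathbb R^d$, we also get

$$\operatorname{vol}(\mathcal M\cap B(p,3\rho))\le6^dv_d\rho^d.\tag{17}$$

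Next let $y=\pi(x+z)$ and $y'=\pi(x+z')$, where $z,z'\in T_x\mathcal M$ have norm at most $\rho$. Both points lie within $2\rho$ of $x$. The vectors $x+z-y$ and $x+z'-y'$ are normal at $y$ and $y'$, respectively, so

$$P_y(z-z')=P_y(y-y')+(P_{y'}-P_y)(x+z'-y').$$

By (3), $(1-4\rho)|z-z'|\le(1+2\rho)|y-y'|$. The map $z\mapsto\pi(x+z)$ therefore has a $2$-Lipschitz inverse, and $\mu_x\le2^d\operatorname{vol}/(v_d\rho^d)$. Together with (17), this proves (b).

For (c), take a parallel orthonormal tangent frame $U(t)$ along $x(t)$. It satisfies $\dot U=\dot P_xU$, so $\|\dot U\|\le1$. With $\zeta$ uniform in the radius-$\rho$ ball of $\mathbb R^d$, put $y(t)=\pi(x(t)+U(t)\zeta)$. This has the required law, and $|\dot y|\le(1+\rho)/(1-\rho)\le1+3\rho$. ∎

**Proof of Lemma 6.** Kirszbraun's theorem [19] extends a Lipschitz map from a subset of a Hilbert space into another Hilbert space without increasing its constant. Our data are only locally Lipschitz, so we first map their target $\mathcal E$ into a bounded set.

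Rescale $\mathcal E$ so that $\omega=1/100$. Let $\kappa(a)$ be the function $z\mapsto e^{-|z-a|^2}$, normalized in $L^2(\mathcal E)$. For $a,b\in\mathcal E$, write

$$t=e^{-|a-b|^2/2}=\langle\kappa(a),\kappa(b)\rangle,\qquad v=\kappa(b)-\kappa(a).$$

Then $|v|^2=2(1-t)\le\min\{2,|a-b|^2\}$. Conversely, $|v|\le1$ implies $|a-b|\le2|v|$.

Differentiating the inner product shows that $D\kappa(a)$ is an isometry and that $D\kappa(a)^*v=t(b-a)$. The component $v^\perp$ of $v$ orthogonal to its range therefore satisfies

$$|v^\perp|^2=2(1-t)+2t^2\log t\le2(1-t)^2(1+t)\le|v|^4.\tag{18}$$

The map $p\mapsto\kappa(\Sigma_p)$ is $(\omega/\rho)$-Lipschitz on $\mathcal N$. For pairs within $150\rho$, this follows from the hypothesis and separation. For other pairs, it follows from $\sqrt2\le150\omega$. Extend this map by Kirszbraun's theorem to $F:\mathcal M\to L^2(\mathcal E)$.

Each $F(x)$ is within $\omega$ of some $\kappa(\Sigma_p)$. Hence the set $\{a:|F(x)-\kappa(a)|\le\omega\}$ is nonempty and compact. Define $\Sigma(x)$ to be a minimizer of $|F(x)-\kappa(a)|$. In particular, $\Sigma(p)=\Sigma_p$.

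Take $a=\Sigma(x)$ and $b=\Sigma(x')$. The residuals $F(x)-\kappa(a)$ and $F(x')-\kappa(b)$ have norm at most $\omega$, and are orthogonal to the ranges of $D\kappa(a)$ and $D\kappa(b)$, respectively. Applying (18) at both points gives

$$|v|^2\le|F(x)-F(x')|\,|v|+2\omega|v|^2.$$

Thus $|v|\le2\omega|x-x'|/\rho$. For $|x-x'|\le\rho$ this is at most one, so $|a-b|\le4\omega|x-x'|/\rho$. ∎
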